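# Exact frequency estimation from arbitrary time samples above the Nyquist count

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of complex sinusoids with frequencies in a band of unit width is observed without noise at $M$ distinct instants in a window of length $T$. Nothing else is assumed about the instants. Suppose that the excess $E=M-T$ is at least a constant times $\ln^2(\mathrm eM)$. We prove that the worst-case resolution of total variation minimization is then $\ln(\mathrm eM/E)/E$, up to absolute constants. Under the same assumption we give a Prony iteration that converges from every starting point, without frequency separation, for up to a constant times $E/\ln^2(\mathrm eM/E)$ sinusoids. Hence, for fixed $\epsilon>0$ and large $M\ge(1+\epsilon)T$, a number of sinusoids proportional to $M$ can be recovered from every sampling set, in time polynomial in $M$ and the bit precision of the problem. If only $M\ge(1-\epsilon)T$ is assumed, the problem is NP-hard, even for at most $M^\epsilon$ sinusoids.**

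***Index Terms*—Nonuniform sampling, line spectrum, total variation, super-resolution, Prony's method, NP-hardness.**

## I. Introduction

### A. Problem statement and the main contributions

Let $T>0$ and $0\le t_1<\dots<t_M\le T$. For a complex measure $\mu$ on $[-1/2,1/2]$, write $\|\mu\|$ for its total variation and
$$\hat\mu(z)=\int \mathrm e^{\mathrm i2\pi fz}\,\mathrm d\mu(f),\qquad z\in\mathbb C .$$
A *line spectrum* has nonzero masses $a_k$ at finitely many distinct frequencies $f_k$. Its *separation* is $\min_{k\ne l}|f_k-f_l|$. We want to recover it from
$$\boldsymbol y(j)=\sum_{k=1}^K a_k\mathrm e^{\mathrm i2\pi f_kt_j},\qquad j=1,\dots,M. \tag{1}$$
The total variation minimization approach (TVMA) is
$$\text{minimize }\|\mu\|\quad\text{subject to}\quad\hat\mu(t_j)=\boldsymbol y(j),\quad j=1,\dots,M. \tag{2}$$

Mahata and Hyder [1] showed how to approximate (2) by a semidefinite program when the $t_j$ are arbitrary real numbers. Their work leaves two questions open. When does (2) return the true spectrum? Can the sparsest solution of (1) be found efficiently?

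We study these questions under a hypothesis on the *number* of samples alone. Some such hypothesis is necessary. If $1<M<T+1$, the instants may be equally spaced with step greater than one, and then even one sinusoid can be aliased. We call $T$ the Nyquist count, and for $M>T$ we put
$$E=M-T,\qquad L=\frac{E}{\ln(\mathrm eM/E)}. \tag{3}$$
The letters $C,c$ denote positive absolute constants, which may change from line to line unless they carry a subscript. Theorems 1 and 2 assume
$$M>T,\qquad L\ge C_0\ln(\mathrm eM), \tag{4}$$
with $C_0$ sufficiently large. This holds whenever $E\ge C_0\ln^2(\mathrm eM)$.

**Theorem 1.** *Assume (4).*

*(a) For every set of $M$ distinct instants in $[0,T]$, every line spectrum with separation at least $C_1/L$ is the unique solution of (2) for its own data.*

*(b) There are $M$ distinct instants in $[0,T]$ and a line spectrum with separation at least $c_1/L$ that is not a solution of (2) for its own data.*

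If $M\ge(1+\epsilon)T$ with $\epsilon$ fixed, then $L$ is proportional to $M$. Every sampling set then resolves frequencies at separation $O(1/M)$, however its instants cluster and however long its gaps are.

Closer to the Nyquist count, TVMA loses a logarithm. This loss is not caused by a lack of identifiability. By Pólya's bound [2, Part III, Problem 206.2], a nonzero sum of $n$ sinusoids from our band has at most $T+n-1$ zeros in $[0,T]$. So two different spectra with separation at least $3/E$ never have the same samples.

To discuss complexity we fix the following problem.

**Problem P.** The input consists of a rational $T$, integers $K,b\ge1$, and the numbers $t_j,\boldsymbol y(j)$, whose binary digits are available on request. It is promised that $t_{j+1}-t_j\ge2^{-b}$, and that (1) has a solution with at most $K$ terms, separation at least $2^{-b}$, and $2^{-b}\le|a_k|\le2^b$. The output is the list of frequencies, to within $2^{-b}$, of some solution with at most $K$ terms.

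**Theorem 2.** *Assume (4) and*
$$1\le K\le \frac{c_2E}{\ln^2(\mathrm eM/E)}. \tag{5}$$
*Take any $M$ distinct instants in $[0,T]$ and exact data from any spectrum with at most $K$ lines. From every starting point, each step of the iteration in Section II-C at least halves the error in $2K$ moments that determine the spectrum. Under (4) and (5), Problem P can be solved in time polynomial in $M$ and $b$.*

**Theorem 3.** *For every fixed $0<\epsilon<1$, Problem P is NP-hard on instances with $M\ge(1-\epsilon)T$ and $K\le M^\epsilon$. That is, an algorithm for these instances with running time polynomial in $M$ and $b$ would imply $\mathrm P=\mathrm{NP}$.*

For large $M\ge(1+\epsilon)T$, condition (5) allows $K$ proportional to $M$, which is the best possible order. Theorems 2 and 3 therefore place a worst-case computational threshold at $M/T=1$.

The positive results also apply to sparse arrays. Consider $N$ sensors on a line, with distinct pairwise distances and an aperture of at most $(1-\epsilon)N(N-1)/2$ half-wavelengths. For uncorrelated sources and uncorrelated sensor noise, the off-diagonal covariances are data of the form (1), with $M=N(N-1)$ and $T\le(1-\epsilon)M$. So for fixed $\epsilon$ and large $N$, every such array locates order $N^2$ sources from its exact covariance matrix in polynomial time.

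### B. Contributions relative to earlier work

Candès and Fernandez-Granda [3] proved exact recovery by TVMA from consecutive uniform samples. See [4], [5] for a better constant and a converse. Random instants are treated in [6], [7]. Deterministic nonuniform results are known for other kernels, when each spike has samples nearby [8] or the amplitudes are positive [9]. To our knowledge, Theorem 1 is the first resolution theorem for (2) that holds for all sampling sets of a given size.

A standard way to handle irregular samples is to interpolate them and apply a method for uniform data [10], [11]. This leaves an interpolation error. Alternating projections [12] avoid the interpolation but have no convergence guarantee. The provable methods in [13]–[15] choose their own sampling points, as do the efficient sparse interpolation algorithms surveyed in [16]. Our algorithm also begins by interpolating. We prove that a suitable interpolation window always exists under (4), and that its error can be removed completely.

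Several tools are classical. Bounding a bandlimited function through the density of its zeros is the theme of Beurling–Malliavin theory [17]. The conformal map in Appendix A is familiar from sinc methods [18]. Appendix B reproves a growth inequality of Turán–Tijdeman type [19], and Appendix E adapts Newman's rational function [20]. The logarithm in (3) is a counterpart, for sampling sets, of the Landau–Widom term [21] that determines the number of prolate functions used in [1].

## II. Theory

### A. Moments from arbitrary samples

Every sampling set with $M>T$ almost determines all bandlimited signals somewhere.

**Lemma 1.** *Let $M>T$. There is $\tau_0\in[-E/4,T+E/4]$, depending only on $T$ and the instants, with the following property. If $\nu$ is a measure on $[-1/2,1/2]$ and $\hat\nu(t_j)=0$ for all $j$, then*
$$|\hat\nu(z)|\le\mathrm e^{-L/200}\|\nu\|\qquad\text{for }|z-\tau_0|\le L/300 .$$

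See Appendix A for the proof. In the rest of Section II we use the variable $\xi=2f\in[-1,1]$. Put
$$\lambda=L/400,\qquad \delta=\min_j(t_{j+1}-t_j),\qquad \mathsf d(z)=\operatorname{dist}(z,[-1,1]).$$
For an integer $\tau\in[T-M,M]$ and integers $0\le l\le\lambda$, let
$$r_l(\xi)=\xi^l-\sum_{j=1}^M\mathbf B_{lj}\,\mathrm e^{\mathrm i\pi(t_j-\tau)\xi} \tag{6}$$
be the residual of the least squares fit to $\xi^l$ in $L^2[-1,1]$. Call $\tau$ *admissible* if $\|r_l\|_2\le2\mathrm e^{-2\lambda}$ for all these $l$.

**Lemma 2.** *Under (4), an admissible $\tau$ exists. Put $\rho=c_0(\lambda/M)^2$, with $c_0\le 1$ sufficiently small. For every admissible $\tau$,*
$$|r_l(z)|\le\mathrm e^{-\lambda}\qquad\text{for }\mathsf d(z)\le\rho,\quad 0\le l\le\lambda. \tag{7}$$
*Moreover, $G:=\max_l\sum_j|\mathbf B_{lj}|\le(C/\delta)^M$.*

This is proved in Appendix B. We fix an admissible $\tau$.

### B. Exact recovery by total variation

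The next lemma, proved in Appendix C, does not involve the instants.

**Lemma 3.** *Let $0<\Delta\le1$. Let $\mu_0$ be a measure on $[-1,1]$ whose support points are at least $2\Delta$ apart. Let $\mu$ be a measure on $[-1,1]$ with $\|\mu\|\le\|\mu_0\|+\varepsilon$, where $\varepsilon\ge0$. Suppose that the moments of $\mu-\mu_0$ of order at most $133/\Delta$ have modulus at most $\mathfrak m$. Then, for all $r\in C^2[-1,1]$,*
$$\Big|\int r\,\mathrm d(\mu-\mu_0)\Big|\le\mathrm e^{C/\Delta}(\mathfrak m+\varepsilon)\|r\|_{C^2}. \tag{8}$$

*Proof of Theorem 1(a):* Let $\mu_0$ be the true spectrum. Let $\mu$ satisfy
$$\|\mu\|\le\|\mu_0\|+\varepsilon,\qquad|\hat\mu(t_j)-\boldsymbol y(j)|\le\varepsilon\quad\text{for all }j .$$
Pass to the variable $\xi$ and multiply both measures by $\mathrm e^{\mathrm i\pi\tau\xi}$, which preserves their total variations. Let $\nu$ be their difference, and put $\mathfrak m=\max_{l\le\lambda}|\int\xi^l\,\mathrm d\nu|$.

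Take $\Delta=C_1/L$, with $C_1$ so large that $133/\Delta\le\lambda$ and the exponential in (8) is at most $\mathrm e^{\lambda/2}$. For $C_0\ge C_1$ we have $\Delta\le1$. Cauchy's estimates and (7) give $\|r_l\|_{C^2}\le CM^4\mathrm e^{-\lambda}$. Integrating (6) against $\nu$, and using (8) and (4), we obtain
$$\mathfrak m\le G\varepsilon+CM^4\mathrm e^{-\lambda/2}(\mathfrak m+\varepsilon)\le G\varepsilon+\tfrac12(\mathfrak m+\varepsilon).$$
Thus $\mathfrak m\le(2G+1)\varepsilon$. When $\varepsilon=0$, inequality (8) shows that $\nu$ annihilates $C^2[-1,1]$. Hence $\mu=\mu_0$. ∎

For $\varepsilon>0$, the same proof bounds the error against a test function $r$ by $(C/\delta)^M\varepsilon\|r\|_{C^2}$. So it also covers approximate solutions of (2) of sufficiently high precision.

### C. A globally convergent Prony iteration

Allow zero amplitudes, so that (1) has exactly $K$ terms. Put $\xi_k=2f_k$, $\alpha_k=a_k\mathrm e^{\mathrm i\pi\tau\xi_k}$, and
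$$\boldsymbol x_*(l)=\sum_k\alpha_k\xi_k^l,\qquad 0\le l<2K .$$
By (5) we may assume $2K\le\lambda$. Keep the first $2K$ rows of $\mathbf B$, and write $\boldsymbol r=(r_0,\dots,r_{2K-1})$. Then (6) gives
$$\boldsymbol x_*=\mathbf B\boldsymbol y+\sum_k\alpha_k\boldsymbol r(\xi_k). \tag{9}$$
The iteration estimates the last sum from the current moments. For $\boldsymbol x\in\mathbb C^{2K}$, let $\langle\boldsymbol x,\cdot\rangle$ be the linear functional on polynomials in $\xi$ of degree less than $2K$ given by $\langle\boldsymbol x,\xi^l\rangle=\boldsymbol x(l)$. One step is as follows.

1. Find any nonzero polynomial $p$ of degree at most $K$ with $\langle\boldsymbol x,\xi^lp\rangle=0$ for $0\le l<K$. One exists, since there are $K$ equations in $K+1$ unknowns. Put
$$P(z)=\Big\langle\boldsymbol x,\frac{p(z)-p(\xi)}{z-\xi}\Big\rangle .$$

2. Let $\zeta_i$ be the roots of $p$, with multiplicity. Among the numbers $\frac\rho2(1+j/K)$, $0\le j\le K$, choose $\varrho$ such that
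$$\Pi(\varrho):=\prod_i\frac{|\varrho-\mathsf d(\zeta_i)|}{2+\mathsf d(\zeta_i)}\ge(\rho/50)^K. \tag{10}$$

3. Discard the roots with $\mathsf d(\zeta)>\varrho$. Summing over the remaining distinct roots, put
$$\boldsymbol x^+=\mathbf B\boldsymbol y+\sum_{\mathsf d(\zeta)<\varrho}\operatorname*{Res}_{z=\zeta}\frac{\boldsymbol r(z)P(z)}{p(z)}. \tag{11}$$

For simple roots, the sum in (11) is the sum in (9) evaluated at the retained Prony nodes and amplitudes.

**Lemma 4.** *One of the candidates in step 2 has $\Pi(\varrho)\ge(\rho/44)^K$. Every choice allowed in steps 1 and 2 gives*
$$\|\boldsymbol x^+-\boldsymbol x_*\|_\infty\le4\mathrm e^{-\lambda}(400/\rho^2)^K\|\boldsymbol x-\boldsymbol x_*\|_\infty. \tag{12}$$

Appendix D contains the proof.

*Proof of Theorem 2:* By (3), $\ln(400/\rho^2)\le C\ln(\mathrm eM/E)$. If $c_2$ is small, the factor in (12) is therefore at most $4\mathrm e^{-\lambda/2}\le1/2$. This proves convergence. If each step is computed with error at most $\eta$, the limiting error is at most $2\eta$.

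We now check the running time. By (15) in Appendix B, the Gram matrix of the fit (6) has least eigenvalue at least $(\delta/C)^{2M}$. So $\mathbf B$ and $\|r_l\|_2$ can be computed to any polynomial number of bits in polynomial time. There are $O(M)$ candidates for $\tau$. Appendix B gives one with residuals at most $\sqrt2\,\mathrm e^{-2\lambda}$, so the admissibility test has room for rounding. By Lemma 4, so does (10).

Round each iterate to a fixed polynomial number of bits. Then $p$ and $P$ are computed exactly by rational linear algebra. Roots, multiplicities and partial fractions of rational functions with Gaussian rational coefficients can be computed to polynomial precision in polynomial time, by square-free factorization and standard root finding [22]. Each factor in (10) is at most one, so $|\mathsf d(\zeta_i)-\varrho|\ge(\rho/50)^K$. Polynomial precision therefore decides which roots to discard. Starting at zero, we obtain any polynomial number of bits of $\boldsymbol x_*$ in polynomial time.

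Finally, let $K'\le K$ be the number of nonzero amplitudes. The leading minors of the Hankel matrix $[\boldsymbol x_*(i+j)]_{i,j=0}^{K-1}$ of order above $K'$ vanish. The minor of order $K'$ is $\prod_k\alpha_k\prod_{k<l}(\xi_k-\xi_l)^2$, taken over the nonzero lines, and has modulus at least $2^{-bK^2}$. Thus polynomial precision determines $K'$. It also suffices to solve the nonsingular Prony system of order $K'$ and to find its roots $\xi_k$ to the required accuracy. ∎

## III. Worst-case examples

### A. Failure of total variation

It is convenient to construct the example in a wider band.

**Lemma 5.** *There are absolute constants $A,n_0,\eta>0$ with the following property. Let $N\ge3$ be an integer and $n\ge n_0\ln N$ an even integer. There are measures $\nu_0,\nu_1$ on $[-An/2,An/2]$ such that $\nu_0$ is a probability measure on the integers, $\|\nu_1\|\le1/2$, and $\hat\nu_0=\hat\nu_1$ at no fewer than*
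$$AnN+2\lfloor\eta n\ln(N-1)\rfloor$$
*distinct points of $[0,N]$.*

The construction is given in Appendix E.

*Proof of Theorem 1(b):* Write $\Lambda=\ln(\mathrm eM/E)$. Fix a large $C_3$, and then a large $\Lambda_0$.

If $\Lambda\le\Lambda_0$, then $L\ge cM$. By dimension counting, some nonzero spectrum on $M+1$ frequencies with spacing $1/M$ has zero data. It does not solve (2).

Suppose $\Lambda>\Lambda_0$. Take an even $n\in[C_3L,2C_3L]$ and put $N=\lfloor T/(An)\rfloor$. Since $T\ge M/2$ and $L\le E$, we have $\ln(N-1)\ge\Lambda/2$. By (4), $n\ge n_0\ln M\ge n_0\ln N$.

Apply Lemma 5 and stretch time by the factor $An$. The band becomes $[-1/2,1/2]$, and $\nu_0$ has separation at least $1/(An)\ge c/L$. The number of points of agreement in $[0,T]$ is at least
$$T-An+\eta n\Lambda-2\ \ge\ T+\tfrac12\eta n\Lambda\ \ge\ T+\tfrac12\eta C_3E\ \ge\ M .$$
Sample at $M$ of them. Then $\nu_1$ has the same data as $\nu_0$ and smaller total variation. ∎

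### B. Hardness below the Nyquist count

*Proof of Theorem 3:* We reduce from Exact Cover [23]. Given $\mathbf A\in\{0,1\}^{v\times n}$, it asks for $\boldsymbol h\in\{0,1\}^n$ with $\mathbf A\boldsymbol h=\mathbf 1$. Index the rows by $1,\dots,v$ and the columns by $0,\dots,n-1$. Put
$$d=2n(v+1),\qquad W=2(d-n),\qquad\kappa=1/(4nv).$$
Let $N$ be the least odd integer with $N\ge\max(2W,1/\epsilon)$. Put $m=Nd$, $q=m+n$, and
$$g_1(z)=\sum_{i,j}\mathbf A_{ij}z^{2ni-j},\qquad g(z)=\sum_{l=0}^Nz^{ld}+\kappa g_1(z)+\kappa z^mg_1(1/z).$$

*1) The roots of $g$.* The function $\mathrm e^{-\mathrm im\theta/2}g(\mathrm e^{\mathrm i\theta})$ is real. It differs by at most $1/2$ from
$$\frac{\sin((N+1)d\theta/2)}{\sin(d\theta/2)}.$$
This quotient has $m$ simple zeros in $[0,2\pi)$ and reaches modulus at least one between consecutive zeros. By the resulting sign changes, $g$ has $m$ distinct roots $\mathrm e^{\mathrm i\theta_j}$ with $0<\theta_j<2\pi$. The derivative of the real function is at most $m(N+2)$ in modulus. Hence the $\theta_j$ are separated, cyclically, by at least $1/(m(N+2))$.

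*2) A sparse coset of $g$.* Call $\{ld,\dots,ld+n-1\}$ block $l$, for $0\le l\le N$. Let $\mathcal G$ consist of the $W$ exponents lying between blocks $0$ and $1$ or between blocks $N-1$ and $N$. Define a polynomial $Y$ by giving it the coefficient

- $-1$ throughout the odd blocks;
- $-\kappa$ at the exponents $2ni$, for $1\le i\le v$;
- $1$ on the rest of $\mathcal G$, and $0$ elsewhere.

The polynomials of degree less than $q$ that agree with $Y$ at the roots of $g$ are $Y+gh$, where $h=\sum_{j<n}h_jz^j$ has complex coefficients. The first sum in $g$ puts a copy of $h$ in each block. The other two terms contribute only in $\mathcal G$, and their contribution at $2ni$ is $\kappa(\mathbf A\boldsymbol h)_i$.

Index $j$ accounts for $(N+1)/2$ nonzero block coefficients if $h_j\in\{0,1\}$, and for $N+1$ otherwise. For binary $\boldsymbol h$, a coefficient in $\mathcal G$ vanishes exactly at the exponents $2ni$ with $(\mathbf A\boldsymbol h)_i=1$. Since $(N+1)/2>W$, every $Y+gh$ has at least
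$$K=n(N+1)/2+W-v$$
terms. Equality holds if and only if $\boldsymbol h$ is an exact cover.

*3) The sampling problem.* Let $J=(K+1)^{\lceil1/\epsilon\rceil}$ and $T=Jq$. Sample the signal
$$\mathrm e^{-\mathrm i\pi(q-1)t/q}\,Y(\mathrm e^{\mathrm i2\pi t/q})$$
at the $M=Jm$ instants $q\theta_j/(2\pi)+qs$, where $0\le s<J$. Then $M/T\ge1-1/N\ge1-\epsilon$ and $K\le M^\epsilon$. The signal's frequencies lie on the grid $(k-(q-1)/2)/q$, $0\le k<q$. No other frequency in the band is congruent to these modulo $1/q$.

Subtract this signal from any solution with at most $K$ terms, and group the frequencies by the value of $\mathrm e^{\mathrm i2\pi qf}$. There are at most $K+1\le J$ groups. By the Vandermonde determinant in $s$, each group vanishes separately at every $q\theta_j/(2\pi)$. So the part of the solution on the grid corresponds to some $Y+gh$. By part 2, it uses all $K$ terms and $\boldsymbol h$ is an exact cover. Conversely, each exact cover gives a solution whose amplitudes have modulus in $[1,2]$.

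For fixed $\epsilon$ the instance has polynomial size, and its digits are computable in polynomial time. If a cover exists, the promise of Problem P holds with $b=O(\log M)$, which we also take large enough that $2^{-b}<1/(2q)$. Run the supposed algorithm for its allotted time and round its output to the grid. Read $\boldsymbol h$ from the support in block $0$, and check whether it is a cover. This decides Exact Cover. ∎

## IV. Conclusions

Under (4), the sample count and the window length determine the worst-case resolution of TVMA up to constants. They also guarantee, under (5), that the sparsest solution can be computed in polynomial time. Below the Nyquist count by any fixed fraction, that computation is NP-hard in the worst case.

These are results on exact recovery, and the constants have not been optimized. Our general bound on noise amplification is exponential in $M$. No bound depending only on $M$ and $T$ is possible, since the instants may coalesce. Theorem 3 does not concern typical random sampling sets, such as those simulated in [1]. It remains open whether polynomial time recovery extends from (5) to Pólya's uniqueness range $2K\le E$.

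## Appendix

### A. Proof of Lemma 1

Shift time so that $|t_j|\le T/2$. Let $F=\hat\nu$ with $\|\nu\|=1$, so that $|F(z)|\le\mathrm e^{\pi|\operatorname{Im}z|}$. Put $R=T/2+E/4$ and write $t_j=R\tanh s_j$. Then
$$|s_j|\le S:=\tfrac12\ln(1+4T/E).$$

*1) A majorant.* For $|\operatorname{Im}s|<\pi/2$ and $z=R\tanh s$, the number $R\operatorname{sech}s$ is the square root of $R^2-z^2$ with positive real part. That real part is at least $|\operatorname{Im}z|$, because
$$|R^2-z^2|+\operatorname{Re}(R^2-z^2)\ge2(\operatorname{Im}z)^2 .$$
Hence $F(R\tanh s)\,\mathrm e^{-\pi R\operatorname{sech}s}$ is bounded by one in the strip and vanishes at each $s_j$. The Blaschke factors of the strip are $\tanh((s-s_j)/2)$. Schwarz's lemma gives, for real $s$,
$$|F(R\tanh s)|\le\Omega(s):=\mathrm e^{\pi R\operatorname{sech}s}\prod_j\Big|\tanh\frac{s-s_j}2\Big| .$$
We have $\int_{\mathbb R}\operatorname{sech}s\,\mathrm ds=\pi$, and $\ln\coth(u/2)=2\sum_{k\text{ odd}}\mathrm e^{-ku}/k$ for $u>0$. These yield an identity that does not depend on the positions of the samples:
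$$\int_{\mathbb R}\ln\Omega(s)\,\mathrm ds=\pi^2R-\frac{\pi^2}2M=-\frac{\pi^2}4E. \tag{13}$$

*2) An interval where the majorant is small on average.* Let $\psi=\max(0,-\ln\Omega)$. For $s>S$, the series shows that $\mathrm e^s\ln\coth((s-s_j)/2)$ decreases, while $\mathrm e^s\operatorname{sech}s$ increases. So $\mathrm e^s\psi(s)$ is nonincreasing there, and $\psi(s+\ln2)\le\psi(s)/2$. The symmetric statement holds for $s<-S$. By (13),
$$\int_{|s|\le S+\ln2}\psi\,\mathrm ds\ge\pi^2E/8 .$$
Put $X=R\tanh(S+\ln2)$. Then
$$R-X=\frac{T+E/2}{5+16T/E}\ge\frac E{16}.$$

Regard $\psi$ as a function of $x=R\tanh s$ on $[-X,X]$, extended by zero. Then $\ln|F|\le-\psi$ on $\mathbb R$. Also $\mathrm ds=w(x)\,\mathrm dx$, where $w(x)=R/(R^2-x^2)$.

Let $\ell=L/150$ and $X'=X+\ell/2\le R-E/32$. Let $\bar\psi(x)$ be the mean of $\psi$ over $[x-\ell/2,x+\ell/2]$. Since $w$ is convex, it is at most its own centered mean. Therefore
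$$\frac{\pi^2E}8\le\int_{-X}^X\psi w\,\mathrm dx\le\int_{-X'}^{X'}\bar\psi w\,\mathrm dx\le\ln\frac{32M}E\ \max_{|x|\le X'}\bar\psi(x).$$
As $\ln(32M/E)\le3.5\ln(\mathrm eM/E)$, some $\tau_0\in[-X',X']$ has $\bar\psi(\tau_0)\ge L/3$.

*3) From the interval to a disc.* The functions $F(z)\mathrm e^{\pm\mathrm i\pi z}$ are bounded in the respective half-planes. For nonreal $z$, Poisson's inequality gives
$$\ln|F(z)|\le|\operatorname{Im}z|\Big(\pi-\frac1\pi\int\frac{\psi(x)\,\mathrm dx}{|z-x|^2}\Big).$$
At $z=\tau_0+\ell\mathrm e^{\mathrm i\theta}$ the right side is at most
$$|\sin\theta|\Big(\pi\ell-\frac{4L}{27\pi}\Big)\le-0.026\,L|\sin\theta| .$$
In the concentric disc of half the radius, the Poisson kernel of this circle is at least $1/3$. There, subharmonicity gives $\ln|F|\le-0.026L\cdot2/(3\pi)\le-L/200$. ∎

### B. Proof of Lemma 2

*1) Existence of $\tau$.* Let $\tau$ be an integer nearest to $\tau_0$. By (4), $\tau\in[T-M,M]$, and the disc $|z-\tau|\le\lambda$ lies in the disc of Lemma 1. For every $\nu$ with zero samples and every $l\le\lambda$, Cauchy's estimate gives
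$$\Big|\int\xi^l\mathrm e^{\mathrm i\pi\tau\xi}\,\mathrm d\nu\Big|\le\frac{l!}{(\pi\lambda)^l}\,\mathrm e^{-2\lambda}\|\nu\|\le\mathrm e^{-2\lambda}\|\nu\| .$$
By the Hahn–Banach and Riesz theorems, $\xi^l$ is within uniform distance $\mathrm e^{-2\lambda}$ of the span of the exponentials in (6). Thus $\|r_l\|_2\le\sqrt2\,\mathrm e^{-2\lambda}$.

*2) Growth off the interval.* Let $\partial$ denote differentiation. Suppose $r\ne0$ satisfies $\prod_{j=1}^n(\partial-w_j)r=0$, with $n\le2M$ and $|w_j|\le\pi M$. Each $r_l$ satisfies such an equation. Put $H=\max_{|z|\le1}|r(z)|$. Newton's interpolation formula gives
$$r(z)=\sum_{k=0}^{n-1}b_k\,\mathrm e^{wz}[w_1,\dots,w_{k+1}],\qquad b_k=\Big(\prod_{j\le k}(\partial-w_j)r\Big)(0).$$
The divided differences are taken in $w$, and have modulus at most $|z|^k\mathrm e^{\pi M|z|}/k!$. By Cauchy's estimates,
$$|b_k|\le\sum_{i=0}^k\binom ki(\pi M)^{k-i}\,i!\,H\le k!\,\mathrm e^{\pi M}H. \tag{14}$$
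Hence $|r(z)|\le\mathrm e^{19M}H$ for $|z|\le4$.

The function $\phi(\sigma)=\ln\max_\theta|r(\cos(\theta+\mathrm i\sigma))|$ is convex by the three-lines theorem. The ellipse $\sigma=1$ surrounds the unit disc, and the ellipse $\sigma=2$ lies in $|z|\le4$. So $\phi(2)-\phi(1)\le19M$, and convexity gives $\phi(\sigma)\le\phi(0)+19M\sigma$ for $0\le\sigma\le1$.

The ellipse with parameter $\sigma$ encloses all $z$ with $\mathsf d(z)\le\sigma^2/2$. Taking $\sigma=1/M$, we obtain $\|r'\|_\infty\le CM^2\|r\|_\infty$ on $[-1,1]$, and hence $\|r\|_\infty\le CM\|r\|_2$. Altogether,
$$H\le C^M\|r\|_2,\qquad|r(z)|\le CM\mathrm e^{19M\sqrt{2\mathsf d(z)}}\|r\|_2\quad\text{for }\mathsf d(z)\le\tfrac12 .$$
Choose $c_0$ so that $19M\sqrt{2\rho}\le\lambda/2$. Then admissibility and (4) imply (7).

*3) The coefficients.* Let $r(\xi)=\sum_ju_j\mathrm e^{w_j\xi}$ with $w_j=\mathrm i\pi(t_j-\tau)$. Apply (14) to the product of all factors except $\partial-w_j$. This gives
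$$|u_j|(\pi\delta)^{M-1}(j-1)!\,(M-j)!\le(M-1)!\,\mathrm e^{\pi M}H .$$
Since $\delta<1$, summation yields
$$\sum_j|u_j|\le(C/\delta)^M\Big\|\sum_ju_j\mathrm e^{w_j\xi}\Big\|_2. \tag{15}$$
The projection of $\xi^l$ has norm at most $\sqrt2$, so (15) bounds $G$. ∎

### C. Proof of Lemma 3

Write $|p|_1$ for the sum of the moduli of the coefficients of a polynomial $p$. The case $\mu_0=0$ is immediate. Otherwise let $\mu_0$ have masses $\alpha_k$ at $\xi_1<\dots<\xi_K$, so that $K\le2/\Delta$. Let $s(\xi)=\min_k|\xi-\xi_k|$.

We use the following result [3, Proposition 2.1]. If $n\ge128$ and points of $\mathbb R/\mathbb Z$ are at least $2/n$ apart, then any unimodular values at these points are interpolated by a trigonometric polynomial of degree at most $n$ and modulus at most one.

The solutions $u$ of $2\cos2\pi u=\xi_k$, $1\le k\le K$, are at least $\Delta/(2\pi)$ apart. Apply the result with $n=\lceil128/\Delta\rceil$, assigning the value $\bar\alpha_k/|\alpha_k|$ to both solutions for each $k$. The even part of the interpolant is a polynomial $p_0$ in $\xi=2\cos2\pi u$. It has degree at most $n$ and modulus at most one on $[-2,2]$. Its Chebyshev expansion gives $|p_0|_1\le C^n$.

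Put $\omega(\xi)=\prod_k\big((\xi-\xi_k)/2\big)$ and $p=p_0(1-\omega^2)$. Then $\deg p\le133/\Delta$, $|p|_1\le\mathrm e^{C/\Delta}$, and $|p|\le1-\omega^2$ on $[-1,1]$. Consequently
$$\|\mu_0\|=\int p\,\mathrm d\mu_0\le\|\mu\|-\int\omega^2\,\mathrm d|\mu|+\mathrm e^{C/\Delta}\mathfrak m .$$
The $i$th nearest node to any $\xi$ is at distance at least $(i-1)\Delta$. So
$$|\omega|\ge\tfrac12s\,(\Delta/2)^{K-1}(K-1)!\ge\tfrac12s\,\mathrm e^{-2/\Delta},$$
and therefore
$$\int s^2\,\mathrm d|\mu|\le\mathrm e^{C/\Delta}(\mathfrak m+\varepsilon). \tag{16}$$

The Lagrange polynomials $\ell_k$ of the nodes satisfy
$$|\ell_k|_1\le\frac{\Delta^{1-K}}{(k-1)!\,(K-k)!}\le\mathrm e^{2/\Delta}.$$
The Hermite interpolant
$$h=\sum_k\Big[r(\xi_k)\big(1-2\ell_k'(\xi_k)(\xi-\xi_k)\big)+r'(\xi_k)(\xi-\xi_k)\Big]\ell_k^2$$
thus has degree less than $2K$ and $|h|_1\le\mathrm e^{C/\Delta}\|r\|_{C^2}$. Taylor's theorem at the nearest node gives $|r-h|\le\mathrm e^{C/\Delta}\|r\|_{C^2}s^2$. Now (8) follows from (16) and
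$$\int r\,\mathrm d(\mu-\mu_0)=\int h\,\mathrm d(\mu-\mu_0)+\int(r-h)\,\mathrm d\mu .\qquad∎$$

### D. Proof of Lemma 4

*1) The contour.* A root with $\mathsf d(\zeta_i)>2$ contributes at least $1/4$ to $\Pi$. Every other root has denominator at most $4$. Padding the remaining numerators with powers of $\varrho\le1$, we get $\Pi(\varrho)\ge4^{-K}|V(\varrho)|$ for a monic polynomial $V$ of degree $K$.

The $K$th finite difference of $V$ over the candidates is $K!\,(\rho/2K)^K$. So $|V|\ge(\rho/4\mathrm e)^K$ at some candidate. Since $16\mathrm e<44$, the first assertion follows.

On the curve $\Gamma=\{z:\mathsf d(z)=\varrho\}$, condition (10) gives
$$\frac{|p(z)|}{|p|_1}\ge\prod_i\frac{|z-\zeta_i|}{1+|\zeta_i|}\ge(\rho/50)^K. \tag{17}$$

*2) The error.* Put $\omega(\xi)=\prod_k(\xi-\xi_k)$, and for $z\in\Gamma$ put
$$U(z)=\sum_k\frac{\alpha_k}{z-\xi_k},\qquad s_z(\xi)=\frac{\omega(z)-\omega(\xi)}{\omega(z)(z-\xi)} .$$
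The polynomial $s_z$ has degree less than $K$ and equals $1/(z-\xi_k)$ at $\xi_k$. Step 1 of the iteration gives $\langle\boldsymbol x,ps_z\rangle=0$. Therefore
$$p(z)U(z)-P(z)=\Big\langle\boldsymbol x_*-\boldsymbol x,\ \frac{p(z)-p(\xi)}{z-\xi}+p(\xi)s_z(\xi)\Big\rangle .$$
Since $|z|\le2$, the quotient has coefficient norm at most $2^K|p|_1$. In the same way, $|s_z|_1\le(4/\varrho)^K\le(8/\rho)^K$. With (17), this gives
$$|U-P/p|\le2(400/\rho^2)^K\|\boldsymbol x-\boldsymbol x_*\|_\infty\quad\text{on }\Gamma .$$
By (9) and (11),
$$\boldsymbol x^+-\boldsymbol x_*=\frac1{2\pi\mathrm i}\oint_\Gamma\boldsymbol r(z)\Big(\frac{P(z)}{p(z)}-U(z)\Big)\mathrm dz .$$
The length of $\Gamma$ is less than $4\pi$, so (7) gives (12). ∎

### E. Proof of Lemma 5

We start from a periodic signal with sharp peaks at the integers. A rational factor adds zeros to it. A second factor restores the shape of the peaks without losing any zeros.

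We choose $\eta$ small, then an integer $a$ large, and finally $n_0\ge1/\eta$ large. In parts 1 and 2, the constants $C$ do not depend on these choices. Write $\nabla F(t)=F(t+1)-F(t)$.

*1) Adding zeros.* Put $\beta=\eta n\ge\ln N$ and $J=\lfloor\beta\ln(N-1)\rfloor$. Note that $N\le\mathrm e^n$ and $J\le n^2$. Define
$$x_j=\lfloor\mathrm e^{j/\beta}\rfloor+\tfrac12\in(0,N),\qquad Q(t)=\prod_{j=1}^J\Big(\frac{t-x_j}{t+x_j}\Big)^2 .$$
We claim that
$$\big|\ln|Q(t)|\big|\le C\eta n\qquad\text{if }|t\pm x_j|\ge\tfrac14\text{ for all }j. \tag{18}$$
Since $Q(-t)=1/Q(t)$ and $Q(0)=1$, an upper bound for $t\ne0$ suffices. For such $t$ we have $|t+\mathrm e^{j/\beta}|\le3|t+x_j|$. Hence
$$\Big|\frac{t-x_j}{t+x_j}\Big|\le1+\frac{2\min(|t|,x_j)}{|t+x_j|}\le1+\min\Big(8N,\ \frac9{\mathrm e^{|j/\beta-\ln|t||}-1}\Big).$$
Use the bound $8N$ for the at most two indices with $|j-\beta\ln|t||<1$. The logarithms for the other indices sum to at most $2\beta\int_0^\infty\ln(1+9/(\mathrm e^s-1))\,\mathrm ds$. This proves (18). Direct differentiation also gives
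$$|Q'(t)/Q(t)|\le6JN/|t|^2\quad\text{for }|t|\ge2N,\qquad Q(\infty)=1. \tag{19}$$

Each pole of $Q$ is a half-integer and has order at most $2+2\beta\le n$. So $\tilde Q(t)=Q(t)\cos^n\pi t$ is entire. Apply (18), and the maximum principle in the excluded discs. For small $\eta$ this gives
$$|\tilde Q|\le\mathrm e^{C\eta n}\cosh^n(\pi/4)\le2^n\quad\text{on }\mathbb R .$$

For $k\in\mathbb Z$, let $\gamma_k(u)=n^{-1}\ln Q(k+u)$ on $|u|\le1/4$, taking the branch that is real for real $u$. Let $\|\cdot\|_\circ$ be the maximum norm on $|u|\le1/8$. The Borel–Carathéodory inequality bounds $\|\gamma_k\|_\circ$ and $\|\gamma_{k+1}-\gamma_k\|_\circ$ by a constant times the maximum modulus of the corresponding real part on $|u|\le1/4$.

For $|k|\le3N$, the $j$th factor contributes at most $Cn^{-1}(|k-x_j|^{-1}+|k+x_j|^{-1})$ to the real part of the difference. For $|k|>3N$ we use (19). Together with (18), this gives
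$$\|\gamma_k\|_\circ\le\min\Big(C\eta,\frac{C^n}{1+|k|}\Big),\qquad\sum_k\|\gamma_{k+1}-\gamma_k\|_\circ\le\frac{CJ\ln N}n\le Cn^2. \tag{20}$$

*2) Restoring the peaks.* Let $\chi(u)=(\sin\pi u/\pi u)^{14}$. Let $p_k$ be the Taylor polynomial of degree $11$ at zero of
$$\cos(14\pi u)\,(\mathrm e^{-\gamma_k(u)}-1)/\chi(u),$$
and put
$$g(t)=\sum_kp_k(t-k)\chi(t-k),\qquad\phi(t)=\cos14\pi t+g(t).$$
The coefficients of $p_k$ are real and $O(\|\gamma_k\|_\circ)$. Those of $p_{k+1}-p_k$ are $O(\|\gamma_{k+1}-\gamma_k\|_\circ)$. Also $|u^i\chi(u)|\le C\mathrm e^{14\pi|\operatorname{Im}u|}(1+|u|)^{-3}$ for $0\le i\le11$.

By (20), $g$ is therefore entire with $|g(t)|\le C\eta\,\mathrm e^{14\pi|\operatorname{Im}t|}$, and $|g(t)|\le C^n/(1+|t|)$ on $\mathbb R$. Furthermore,
$$\sum_ke_k\le Cn^2,\qquad\text{where }e_k=\|\gamma_{k+1}-\gamma_k\|_\circ+\max_{|u|\le1}|\nabla g(k+u)|. \tag{21}$$
For small $\eta$ we have $|g|\le1/2$ on $\mathbb R$. Then $\phi$ alternates in sign at the multiples of $1/14$, so it has at least $14N$ zeros in $(0,N)$.

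Let $u_0=1/56$. On the disc $|u|\le u_0$ we have $|\cos14\pi u|\ge1/\sqrt2$, so for small $\eta$ the function
$$h_k(u)=\gamma_k(u)+\ln\Big(1+\frac{g(k+u)}{\cos14\pi u}\Big)$$
is analytic there. By the choice of $p_k$, it vanishes to order at least $12$ at zero. Schwarz's lemma gives, on this disc,
$$|h_k(u)|\le C\eta|u|^{12}\le|u|^2,\qquad|h_{k+1}(u)-h_k(u)|\le Ce_k|u|^{12}, \tag{22}$$
again for small $\eta$. We now fix $\eta$.

*3) The signal.* Put $A=a+15$ and
$$F(t)=\cos^{an}(\pi t)\,\tilde Q(t)\,\phi(t)^n,\qquad F_0(t)=\cos^{(a+1)n}(\pi t)\cos^n(14\pi t).$$
Both functions have exponential type at most $\pi An$. Counting multiplicity, $F$ has at least $AnN+2J$ zeros in $(0,N)$. The function $F_0$ has period one and nonnegative Fourier coefficients, and $F_0(0)=1$. Thus $F_0=\hat\nu_0$ for a probability measure $\nu_0$ on the integers in $[-An/2,An/2]$.

For real $|u|\le u_0$ we have $F(k+u)=F_0(u)\mathrm e^{nh_k(u)}$ and $|F_0(u)|\le\mathrm e^{-4nu^2}$. By (22),
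$$|\nabla F(k+u)|\le Cne_k|u|^{12}\mathrm e^{-3nu^2}\le Ce_kn^{-5}.$$

To treat the rest of the line, note that
$$|\nabla(\tilde Q\phi^n)|\le2^n|\nabla\tilde Q|+n4^n|\nabla g| .$$
The integral of the right side over $\mathbb R$ is at most $C^n$, with $C$ independent of $a$. Here we use $|\tilde Q|\le2^n$ for $|t|\le3N$, (18) and (19) for $|t|>3N$, and (21). At distance at least $u_0$ from the integers, the periodic factor $\cos^{an}\pi t$ is at most $\cos^{an}\pi u_0$. Fix $a$ so that $C^n\cos^{an}\pi u_0\le\mathrm e^{-n}$. Adding the two regions and using (21),
$$\|\nabla F\|_{L^1(\mathbb R)}\le Cn^{-3}. \tag{23}$$

*4) Total variation.* Let $D=F-F_0$. The bounds on $g$ and $\tilde Q$, with (18) and (19), give $|D(t)|\le C^n/(1+|t|)$ on $\mathbb R$. By the Paley–Wiener theorem,
$$D(t)=\int_{-An/2}^{An/2}w(f)\,\mathrm e^{\mathrm i2\pi ft}\,\mathrm df,\qquad\|w\|_2\le C^n .$$
Since $\nabla D=\nabla F$, (23) gives $|w(f)\sin\pi f|\le Cn^{-3}$ almost everywhere. Use this at distance at least $\sigma$ from the integers, and the Cauchy–Schwarz inequality elsewhere:
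$$\|w\|_1\le Cn^{-2}\ln(1/\sigma)+C^n\sqrt{n\sigma}.$$
With $\sigma=\mathrm e^{-C'n}$ and $C'$ large, we obtain $\|w\|_1\le C/n$. This is at most $1/4$ when $n_0$ is large.

*5) Separating the zeros.* List $AnN+2J$ zeros $z_i\in(0,N)$ of $F$, with multiplicity. Choose distinct nearby points $z_i'\in(0,N)$, and replace $F$ by
$$F(t)\prod_i\frac{t-z_i'}{t-z_i}.$$
The new function is entire, has the same bound on its type, and vanishes at every $z_i'$. Its difference from $F$ tends to zero in $L^2(\mathbb R)$ as the $z_i'$ tend to the $z_i$. Since the band is bounded, we can choose the $z_i'$ so that the new density satisfies $\|w\|_1\le1/2$. Then $\mathrm d\nu_1=-w\,\mathrm df$ has the required properties. ∎
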